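\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nw}[1]{\mathsf{NW}\langle #1\rangle}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}

\title{Necessary Winners in Partial Spatial Voting:\\ A Faster Algorithm and the Role of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial spatial voting, $m$ candidates are points in $\real^d$, and each of $n$ voters ranks them by distance from an ideal point that is only known to lie in a box. Imber et al.\ showed that, for fixed $d$, the necessary winners of every positional scoring rule can be found in polynomial time, by listing up to $\Theta(m^{2d})$ rankings per voter. We find them with $O(nm^{d+1}\log m)$ arithmetic operations. For Borda and every $d\ge2$, the exponent $d+1$ is optimal, unless satisfiability of CNF formulas with $N$ variables and up to $2^{\sqrt N}$ clauses of unbounded width can be decided in time $O(2^{(1-\delta)N})$ for some $\delta>0$. When $d$ is part of the input, we classify all pure scoring rules: assuming $\FPT\ne\Wone$, the problem is in P exactly when the score changes only within a bounded number of top and bottom positions. For Borda it is coNP-complete. For approval voting, we extend tractability from $d\le2$ to every fixed $d$, and prove coNP-completeness when $d$ is part of the input.
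\end{abstract}

\section{Introduction}

A spatial election places candidates and voters in $\real^d$, with one coordinate for each issue, and voters prefer nearer candidates. The positions of candidates are usually public, while those of voters can only be estimated. Imber, Israel, Brill, Shachnai and Kimelfeld~\cite{IIBSK} model this by \emph{partial spatial voting}, where each voter is given as an axis-parallel box. A candidate is a \emph{necessary winner} if it wins however the voters are placed in their boxes.

Imber et al.\ proved that the necessary-winner problem $\nw d$ is in P for every positional scoring rule and every fixed $d$. Their algorithm lists all the rankings that a voter may have, and with $m$ candidates there can be $\Theta(m^{2d})$ of these~\cite{JN}. For plurality and veto, they also solve in polynomial time the problem $\nw*$, in which $d$ belongs to the input. For approval voting, their algorithm covers $d\le2$.

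These results raise three questions. (1)~What is the right exponent of $m$ in $d$ dimensions? (2)~Which scoring rules remain tractable when $d$ is unbounded? (3)~Is approval voting tractable beyond the plane? Table~\ref{tab:results} lists our answers.

\begin{table}[t]
\centering\small
\begin{tabular}{p{0.09\textwidth}p{0.55\textwidth}p{0.26\textwidth}}
\toprule
\textbf{Problem} & Positional scoring rules & Approval voting\\
\midrule
$\nw d$ & $O(nm^{d+1}\log m)$ operations [Thm.~\ref{thm:alg}]; optimal exponent for Borda and $d\ge2$ under the CNF assumption [Thm.~\ref{thm:borda}] & P for every $d$ [Thm.~\ref{thm:av}]\\
\addlinespace
$\nw*$ & P for bounded reach; not in P for any other pure rule unless $\FPT=\Wone$ [Thm.~\ref{thm:dich}]; coNP-complete for reach $m^{\Omega(1)}$ [Thm.~\ref{thm:conp}] & coNP-complete [Thm.~\ref{thm:avhard}]\\
\bottomrule
\end{tabular}
\caption{Results of this paper, for $n$ voters and $m$ candidates.}\label{tab:results}
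\end{table}

For the first question, we lower the exponent to $d+1$ for all scoring rules. We then show that a smaller exponent for Borda, in any one dimension $d\ge2$ and with only three voters, would refute the following \emph{CNF assumption}: there is no $\delta>0$ such that satisfiability of CNF formulas with $N$ variables and at most $2^{\sqrt N}$ clauses, of arbitrary width, is decidable in time $O(2^{(1-\delta)N})$.

For the second question, the deciding parameter is the \emph{reach} of the rule: the largest distance from the nearer end of the ranking at which the score changes. Assuming $\FPT\neq\Wone$, a pure rule is tractable if and only if its reach is bounded. Thus $k$-approval and $k$-veto are tractable for fixed $k$, while $\lfloor\log_2 m\rfloor$-approval and Borda are not. The answer to the third question is positive for every fixed $d$.

\paragraph{Related work.}
Necessary and possible winners were introduced for partial orders by Konczak and Lang~\cite{KL}. In that model, necessary winners are tractable for all positional scoring rules~\cite{XC}, so our hardness results for $\nw*$ separate the two models. The closest work to ours is~\cite{IIBSK}. Shachnai, Shavitt and Wiese~\cite{SSW} continued it with algorithms and hardness results for \emph{possible} winners. We know of no improvement to the necessary-winner results of~\cite{IIBSK}.

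Geometrically, our problem resembles that of finding a point in as many given halfspaces as possible. Johnson and Preparata~\cite{JP} proved NP-hardness of that problem and gave an algorithm for fixed dimension, whose approach of searching low-dimensional intersections we follow. Giannopoulos, Knauer and Rote~\cite{GKR} proved $\Wone$-hardness with respect to the dimension. Munteanu, Omlor and Phillips~\cite{MOP} derive lower bounds for halfspace discrepancy from $k$-SUM and affine degeneracy testing. Our reduction from satisfiability uses Schuler's width reduction~\cite{Schuler}. It also packs bits into integers by Chinese remaindering, an idea used for geometric lower bounds by Williams~\cite{Williams} and Chen~\cite{Chen}.

Refutations of the Exponential Time Hypothesis, and hence of its strong form, have recently been announced; see~\cite{ALPPW,MIT}. Those hypotheses concern clauses of bounded width, and we use neither. To our knowledge, the CNF assumption remains open. Only Theorem~\ref{thm:borda} involves it, and we state that theorem as an unconditional reduction.

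\section{Preliminaries}

We follow the model of~\cite{IIBSK}. We write $[k]=\{1,\dots,k\}$, and $\norm\cdot$ for the Euclidean norm.

\subsection{Partial Spatial Profiles}
There is a set $C$ of $m\ge2$ candidates, which we identify with distinct rational points of $\real^d$. Each of the voters $v_1,\dots,v_n$ has a tie-breaking order on $C$ and a \emph{box} $P_j$, which is a product of $d$ closed bounded intervals with rational endpoints. A voter is \emph{certain} if its box is a single point. A \emph{completion} picks a point $x\in P_j$ for each $v_j$, who then ranks the candidates by increasing distance from $x$ and breaks ties by its order. For $e\neq e'$ we have
\[
\norm{x-e}<\norm{x-e'}\iff 2(e-e')\cdot x>\norm e^2-\norm{e'}^2 .
\]
So the points at which $v_j$ ranks $e$ above $e'$ form a halfspace $H_j(e,e')$. It is closed if the tie-breaking order favors $e$, and open otherwise.

\subsection{Voting Rules}
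A \emph{positional scoring rule} specifies, for each $m$, natural numbers $s_m(1)\ge\dots\ge s_m(m)$ that are not all equal and are computable in time polynomial in $m$. Each voter gives $s_m(i)$ points to its $i$th candidate, and all candidates of maximum total score win. The rule is \emph{pure} if each $s_{m+1}$ arises from $s_m$ by inserting one entry. \emph{Borda} is the rule $s_m(i)=m-i$.

The problem $\nw d$ asks whether a given candidate $c$ wins in every completion of a given $d$-dimensional instance. In $\nw*$ the dimension is part of the input. The rule is fixed in both problems. The result that we strengthen is the following.

\begin{theorem}[Imber et al.~\cite{IIBSK}]\label{thm:old}
For each fixed $d$ and each positional scoring rule, $\nw d$ is in P. For plurality and veto, $\nw*$ is in P.
\end{theorem}

\subsection{Margins and Strict Inequalities}
The \emph{margin} $\Delta_j(c',c)$ is the maximum, over $x\in P_j$, of the points that $v_j$ gives to $c'$ minus the points it gives to $c$. Reducing the problem to margins is standard~\cite{XC,IIBSK}.

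\begin{lemma}\label{lem:margin}
The set of necessary winners can be found by computing at most $3nm$ margins.
\end{lemma}
\begin{proof}
Write $c\succeq c'$ if $c$ scores at least as much as $c'$ in every completion. Voters are placed independently, so $c\succeq c'$ if and only if $\sum_j\Delta_j(c',c)\le0$. The necessary winners are the greatest elements of the preorder $\succeq$. Scan the candidates while keeping a current candidate $c$, and replace it by the scanned candidate $c'$ whenever $c\not\succeq c'$. If a greatest element exists, then the final $c$ is one. Check this in a second scan. If the check succeeds, collect all $c'\succeq c$ in a third scan.
\end{proof}

The next lemma lets us handle ties without any assumption of general position.

\begin{lemma}\label{lem:tight}
Consider a box $P\subseteq\real^d$ and finitely many inequalities $a\cdot x\ge b$ or $a\cdot x>b$. Suppose that these, and the inequalities defining $P$, have integer coefficients of absolute value at most $W$. Let $\eta=1/((d+1)!\,W^{d+1})$, and \emph{tighten} each strict inequality to $a\cdot x\ge b+\eta$. Then a subset of the inequalities has a solution in $P$ if and only if its tightened version does.
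\end{lemma}
\begin{proof}
One direction is immediate. For the other, maximize $\xi\in[0,1]$ subject to $x\in P$, the weak inequalities of the subset, and $a\cdot x-\xi\ge b$ for its strict ones. The optimum is positive and is attained at a vertex of a polytope in $\real^{d+1}$. By Cramer's rule it is a fraction with denominator at most $(d+1)!\,W^{d+1}$, so it is at least $\eta$.
\end{proof}

In particular, linear programming~\cite{Khachiyan} decides in polynomial time whether a voter can satisfy a given list of pairwise comparisons. Hence $\nw*$ is in coNP for every positional scoring rule: a certificate consists of one ranking per voter.

\section{A Fixed Number of Dimensions}

We first give the algorithm and then the matching lower bound.

\subsection{A Faster Algorithm}

\begin{theorem}\label{thm:alg}
Fix $d\ge1$. For every positional scoring rule, given $s_m$, all necessary winners can be found with $O(nm^{d+1}\log m)$ arithmetic operations and comparisons.
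\end{theorem}
\begin{proof}
By Lemma~\ref{lem:margin}, it suffices to compute one margin $\Delta_j(c',c)$ with $O(m^d\log m)$ operations. Only the comparisons involving $c$ or $c'$ matter. Let $\alpha(x)$ count the halfspaces $H_j(e,c)$, $e\ne c$, that contain $x$. Let $\beta(x)$ count the halfspaces $H_j(c',e)$, $e\ne c'$, that contain $x$. Then
\[
\Delta_j(c',c)=\max_{x\in P_j}\psi(\alpha(x),\beta(x)),\qquad\text{where }\psi(\alpha,\beta)=s_m(m-\beta)-s_m(1+\alpha).
\]
The function $\psi$ is nondecreasing in both arguments.

Clear the denominators of each inequality and tighten the $2m-2$ halfspaces by Lemma~\ref{lem:tight}. This cannot increase the maximum, since halfspaces only shrink. It cannot decrease it either, since the halfspaces containing an optimal point still have a common point in $P_j$. So we may assume that all halfspaces are closed.

Intersect $P_j$ with the halfspaces that contain an optimal point. The result is a nonempty polytope, and by monotonicity all its points are optimal. Any vertex of it lies on $d$ hyperplanes with linearly independent normals, taken from the $2m-2+2d$ hyperplanes that bound the halfspaces and the box. Hence some optimal point lies on one of the $O(m^{d-1})$ lines defined by $d-1$ of these hyperplanes. (For $d=1$, the only line is $\real$.)

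For each such line, take its intersection with $P_j$. Every halfspace cuts a closed, possibly empty, interval out of this segment. Sort the endpoints, and sweep the segment while maintaining $\alpha$ and $\beta$. Evaluating $\psi$ at and between the endpoints gives its maximum on the segment with $O(m\log m)$ operations.
\end{proof}

The geometric part of this algorithm only uses numbers that are longer than the input coordinates by a constant factor.

\subsection{A Matching Lower Bound for Borda}

\begin{theorem}\label{thm:borda}
Fix $d\ge2$ and $\varepsilon>0$. Suppose that $\nw d$ under Borda is solvable in time $O(m^{d+1-\varepsilon})$ on instances with $O(\log m)$-bit coordinates and three voters, two of them certain. Then, for some $\delta>0$, satisfiability of CNF formulas with $N$ variables and at most $2^{\sqrt N}$ clauses is decidable in time $O(2^{(1-\delta)N})$.
\end{theorem}

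The idea is as follows. The position of a voter and the choice of a rival to $c$ together determine a ball, which has $d+1$ parameters. Each parameter will carry $N/(d+1)$ bits of a truth assignment. For a unit vector $u$ and a large $R$, the ball with center $x$ and radius $R+\rho$ contains the point $(R+z)u$ roughly when $z\le\rho+u\cdot x$. Candidates placed along a ray can therefore measure $\rho+u\cdot x$, and we find, for each clause, a direction $u$ in which this number decides the clause.

Throughout this subsection, $N$ is sufficiently large and $k=\lceil N^{3/5}\rceil$. A CNF formula on $N$ variables is \emph{narrow} if it has at most $2^{\sqrt N}$ clauses, each with at most $k$ literals.

\begin{lemma}[after Schuler~\cite{Schuler}]\label{lem:width}
Given a CNF formula $\Phi$ with $N$ variables and at most $2^{\sqrt N}$ clauses, we can compute in time $2^{o(N)}$ a list of narrow formulas such that $\Phi$ is satisfiable if and only if one of them is.
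\end{lemma}
\begin{proof}
Remove tautologies and repeated literals. While some clause has more than $k$ literals, choose $k$ of them and branch. Either replace the clause by their disjunction, or set all of them to false and simplify. A path has at most $2^{\sqrt N}$ steps of the first kind and at most $N/k$ of the second, and it is determined by where the latter occur. So there are at most $(2^{\sqrt N}+N+1)^{N/k}=2^{o(N)}$ leaves.
\end{proof}

\begin{lemma}\label{lem:encode}
Fix $d\ge2$. Given a narrow formula $\Phi$, we can compute in time $2^{N/(d+1)+o(N)}$ positive integers $K=2^{o(N)}$ and $U=2^{N/(d+1)+o(N)}$, distinct unit vectors $u_0,\dots,u_K\in\real^d$, and finite sets $Z_0,\dots,Z_K\subseteq[-U,U]$, all given by $O(N)$-bit rationals, with the following properties.
\begin{enumerate}
\item[(a)] $u_0=(0,\dots,0,-1)$, $Z_0\subseteq\integer$, and $\norm{u_t-u_0}\ge1/U$ for $t\ge1$.
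\item[(b)] If $\Phi$ is satisfiable, then some $\rho\in\real$ and $x\in[-U,U]^d$ satisfy $\rho+u_t\cdot x\in Z_t$ for all $t$.
\item[(c)] If there are $\rho\in\real$ and $x\in\real^d$ such that, for all $t$, the number $\rho+u_t\cdot x$ is within distance $1$ of a point of $Z_t$, then $\Phi$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Directions.} For a nonzero $\omega=(\omega_0,\dots,\omega_{d-1})\in\integer^d$, put $A=\omega_1^2+\dots+\omega_{d-1}^2$. Define a unit vector, and a linear form in $y=(y_0,\dots,y_d)$, by
\[
u(\omega)=\frac{(2\omega_0\omega_1,\dots,2\omega_0\omega_{d-1},\,A-\omega_0^2)}{\norm\omega^2},\qquad
L_\omega(y)=\omega_0^2y_0+\sum_{j=1}^{d-1}\omega_0\omega_jy_j+Ay_d .
\]
Under the invertible change of coordinates $y=(\rho-x_d,\,2x_1,\dots,2x_{d-1},\,\rho+x_d)$, we have
\begin{equation}\label{eq:form}
L_\omega(y)=\norm\omega^2\,(\rho+u(\omega)\cdot x).
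\end{equation}
We will choose vectors $\omega^0,\dots,\omega^K$, and write $u_t=u(\omega^t)$, $L_t=L_{\omega^t}$ and $\lambda_t=\norm{\omega^t}^2$. With $e_0,\dots,e_{d-1}$ the standard basis, let $\omega^0=e_0$, $\omega^j=e_0+e_j$ for $j\in[d-1]$, and $\omega^d=e_1$. Then
\begin{equation}\label{eq:basic}
L_0(y)=y_0,\qquad L_j(y)=y_0+y_j+y_d\quad(j\in[d-1]),\qquad L_d(y)=y_d .
\end{equation}
So $y\mapsto(L_0(y),\dots,L_d(y))$ is a bijection of $\integer^{d+1}$.

\emph{Assignments.} Let $\ell=\lceil N^{2/3}\rceil$ and $b=\lceil N/((d+1)\ell)\rceil$. Split the variables into $(d+1)\ell$ blocks of size at most $b$. Split the blocks into groups $0,\dots,d$ of $\ell$ blocks each, and let $j(i)$ be the group of block $i$. Give the blocks distinct primes $p_i\in(2^b,2^{b+1})$. Since $b=\Theta(N^{1/3})$, there are enough such primes, and they can be found in time $2^{o(N)}$.

A vector $y\in\integer^{d+1}$ \emph{encodes} the assignment in which the variables of block $i$ are the lowest binary digits of $L_{j(i)}(y)\bmod p_i$. Put $\Gamma=2^{(b+1)\ell}=2^{N/(d+1)+o(N)}$. By the Chinese remainder theorem, every assignment is encoded by some $y$ with $0\le L_j(y)<\Gamma$ for $j=0,\dots,d$.

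\emph{Clauses.} Number the clauses $d+1,\dots,K$, and put $Q=2^{(b+1)k}=2^{o(N)}$. Clause $t$ involves at most $k$ blocks, so the product of their primes is at most $Q$. Choose $\omega^t$ such that, coordinatewise,
\[
\omega^t\equiv\omega^{j(i)}\pmod{p_i}\quad\text{for every block $i$ involved in clause $t$.}
\]
By the Chinese remainder theorem, we can take all coordinates other than $\omega^t_1$ in $[1,Q]$, and $\omega_1^t$ in $[2tQ\omega^t_0,\,2tQ\omega^t_0+Q)$. The coefficients of $L_\omega$ are integer polynomials in $\omega$. Hence $L_t(y)\equiv L_{j(i)}(y)\pmod{p_i}$ for all these blocks and all integer $y$. Thus the single integer $L_t(y)$ determines whether the assignment encoded by $y$ satisfies clause $t$.

For $t\le d$, let $S_t$ consist of all integers of absolute value at most $\lambda_t(d+1)\Gamma$. For $t>d$, let $S_t$ consist of those integers in this range whose residues, read as above, satisfy clause $t$. Finally, put
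\[
\Lambda=\max_t\lambda_t=2^{o(N)},\qquad H=5(d+1)\Lambda^2,\qquad U=(d+1)H\Gamma,\qquad Z_t=(H/\lambda_t)\,S_t .
\]
These objects have the stated sizes, and enumeration computes them in the stated time.

\emph{Property (a) and distinctness.} For $t\ge1$, the last coordinate of $u_t-u_0$ is at least $2/\lambda_t\ge1/U$. Also $\lambda_0=1$, so $Z_0\subseteq\integer$. The last coordinate $u(\omega)_d$ equals $1$ exactly when $\omega_0=0$, which holds only for $\omega^d$. Otherwise $u(\omega)$ determines the ratios $\omega_j/\omega_0=u(\omega)_j/(1-u(\omega)_d)$. These ratios distinguish $\omega^0,\dots,\omega^{d-1}$, for which they are $0$ or $1$. For $t>d$, the ratios $\omega^t_1/\omega^t_0$ exceed $1$ and lie in the disjoint intervals $[2tQ,(2t+1)Q)$. So the vectors $u_t$ are distinct.

\emph{Property (b).} Encode a satisfying assignment by $y$ with $0\le L_j(y)<\Gamma$ for $j\le d$. By~\eqref{eq:basic}, all coordinates of the corresponding $(\rho,x)$ have absolute value at most $\Gamma$. By~\eqref{eq:form}, $|L_t(y)|\le\lambda_t(d+1)\Gamma$, and so $L_t(y)\in S_t$ for all $t$. The pair $(H\rho,Hx)$ is as required.

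\emph{Property (c).} Let $y\in\real^{d+1}$ correspond to $(\rho/H,x/H)$. By~\eqref{eq:form}, each $L_t(y)$ is within $\theta=\Lambda/H$ of some $\sigma_t\in S_t$. Let $y^*$ be the integer vector with $L_j(y^*)=\sigma_j$ for $j\le d$. By~\eqref{eq:basic}, $y$ and $y^*$ differ by at most $3\theta$ in each coordinate. The coefficients of $L_t$ are at most $\Lambda$ in absolute value, so
\[
|L_t(y^*)-\sigma_t|\le(3(d+1)\Lambda+1)\,\theta<1 .
\]
Both numbers are integers, so $L_t(y^*)=\sigma_t\in S_t$ for all $t$. Thus $y^*$ encodes a satisfying assignment.
\end{proof}

It remains to build the election. The number of candidates that a ball contains on each ray will be a linear function, plus a small correction near $Z_t$. The two certain voters cancel the linear parts.

\begin{proof}[Proof of Theorem~\ref{thm:borda}]
Let $\Phi$ be narrow, and apply Lemma~\ref{lem:encode}. Put
\[
V=2dU,\qquad\mu=32(K+1),\qquad R=\mu(K+1)V^2,\qquad\gamma=\frac{2K+1}{8K},\qquad z^*=3V-\gamma .
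\]

\emph{The election.} Let $\varphi_t(z)=\max\bigl(\{0\}\cup\{1-|z-\zeta|:\zeta\in Z_t\}\bigr)$. This function is $1$-Lipschitz, takes values in $[0,1]$, equals $1$ on $Z_t$, and vanishes for $|z|\ge V$. Define
\begin{align*}
J_0&=[-3V,3V], & F_0(z)&=Kz+\varphi_0(z)/2,\\
J_t&=[-V,5V], & F_t(z)&=z-\varphi_t(z)/2\qquad(t\in[K]),
\end{align*}
and $G_t(z)=\mu\,(F_t(z)-F_t(\min J_t))$. Each $G_t$ is continuous, piecewise linear and strictly increasing on $\real$, with slopes at most $\mu(K+1)$. It takes integer values at both ends of $J_t$. The candidates are the points of the sets
\[
C_t=\{(R+z)u_t: z\in J_t,\ G_t(z)\in\integer\}\qquad(t=0,\dots,K)
\]
and the distinguished candidate $c=(R+z^*)u_0+q$, where $q=(1,0,\dots,0)$ is orthogonal to $u_0$. We call $z$ the \emph{offset} of $(R+z)u_t$, and $z^*$ the offset of $c$. The offsets of $C_t$ are mapped by $G_t$ to $0,1,\dots,G_t(\max J_t)$. The first voter has the box $[-U,U]^d$. The other two are certain, and both are located at $(R+3V)u_0+q$. Tie-breaking is arbitrary.

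There are $m=12\mu KV+K+2=2^{N/(d+1)+o(N)}$ candidates. Their coordinates are rationals with $O(N)=O(\log m)$ bits. They can be computed in time $2^{N/(d+1)+o(N)}$ by going through the linear pieces of each $G_t$.

\emph{The certain voters.} Their distance to $c$ is $\gamma<1$. Their distance to the member of $C_0$ with offset $z$ is $\sqrt{1+(3V-z)^2}\in[1,6V+1]$. By property~(a), their distance to any other candidate is at least $R/U-8V-1>6V+1$. So they rank $c$ first, then $C_0$ by decreasing offset, and then the rest. Since the sets $C_t$ lie on different rays, this also shows that all candidates are distinct.

\emph{The first voter.} Fix its position $x$, so that $\norm x\le V/2$. Let $a$ be a candidate with offset $z$ and direction $u$, where $u=u_0$ if $a=c$. The component of $a-x$ along $u$ is $R+z-u\cdot x\ge R/2$, and the orthogonal component has norm at most $\norm x+1\le V$. Therefore
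\begin{equation}\label{eq:dist}
0\le\norm{a-x}-(R+z-u\cdot x)\le\frac{V^2}{R}=\frac1{\mu(K+1)} .
\end{equation}
The member of $C_0$ with offset $-3V$ is thus at distance at most $R-\frac52V+1$, while all of $C_1,\dots,C_K$ are at distance at least $R-\frac32V$. So all three voters prefer that member to every candidate of $C_1,\dots,C_K$. Consequently, $c$ wins if and only if no member of $C_0$ has a higher score.

Now let $a\in C_0\cup\{c\}$ have offset $z$, and put $z_t=z+(u_t-u_0)\cdot x$. Then $z_0=z$ and $|z_t-z|\le V$, so $z_t\le\max J_t$. Consider a member of $C_t$ with offset $z'$. By~\eqref{eq:dist} and the bound on the slopes, the first voter ranks it above $a$ if $G_t(z')<G_t(z_t)-1$, and below $a$ if $G_t(z')>G_t(z_t)+1$. Hence the number $n_t(a)$ of members of $C_t$ that it ranks above $a$ satisfies
\begin{equation}\label{eq:count}
\bigl|n_t(a)-\max\{G_t(z_t),0\}\bigr|\le2 .
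\end{equation}
For $a=c$ we write $z^*_t$ in place of $z_t$. Since $z_t^*\ge V$, we have $\varphi_t(z_t^*)=0$ and $G_t(z_t^*)\ge0$.

\emph{The scores.} Let $a\in C_0$ have offset $z$. Each certain voter gives $c$ exactly $1+G_0(3V)-G_0(z)$ more points than $a$. For the first voter, the difference is $\sum_t(n_t(a)-n_t(c))$, plus one if it ranks $c$ above $a$. By~\eqref{eq:count}, the score of $c$ minus the score of $a$ is within $4(K+1)+3<\mu/4$ of
\[
D=2\bigl(G_0(3V)-G_0(z)\bigr)+\sum_{t=0}^K\bigl(\max\{G_t(z_t),0\}-G_t(z_t^*)\bigr).
\]
The terms involving $G_0$ add up to
\[
\mu\bigl(2F_0(3V)-F_0(z)-F_0(z^*)\bigr)=\mu\bigl(K(z^*-z)+2K\gamma-\varphi_0(z)/2\bigr).
\]
For each $t\in[K]$ we have $G_t(z_t)-G_t(z^*_t)=\mu\,(z-z^*-\varphi_t(z_t)/2)$. The multiples of $z^*-z$ cancel, and we obtain
\begin{equation}\label{eq:D}
D\ge\frac\mu2\Bigl(K+\frac12-\sum_{t=0}^K\varphi_t(z_t)\Bigr),
\end{equation}
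with equality if $z_t\ge-V$ for all $t\in[K]$.

\emph{Correctness.} Suppose that $\Phi$ is unsatisfiable, and take any $x$ and any $a\in C_0$. With $\rho=z-u_0\cdot x$ we have $z_t=\rho+u_t\cdot x$, so property~(c) gives $\varphi_t(z_t)=0$ for some $t$. By~\eqref{eq:D}, $D\ge\mu/4$, and $c$ scores more than $a$. Hence $c$ is a necessary winner.

Suppose that $\Phi$ is satisfiable. Take $\rho$ and $x$ from property~(b), and let $z=\rho+u_0\cdot x\in Z_0$. Since $z$ is an integer and $\mu$ is even, $G_0(z)$ is an integer. So $z$ is the offset of some $a\in C_0$. For all $t$ we have $z_t\in Z_t\subseteq[-U,U]$. Equality holds in~\eqref{eq:D} and gives $D=-\mu/4$. Thus $a$ scores more than $c$, and $c$ is not a necessary winner.

Finally, assume without loss of generality that $\varepsilon\le1$. Given a formula as in the theorem, apply Lemma~\ref{lem:width} and run the assumed algorithm on the election of each resulting formula. The total time is $2^{(1-\varepsilon/(d+1))N+o(N)}$.
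\end{proof}

\section{An Unbounded Number of Dimensions}

We next determine how far the second part of Theorem~\ref{thm:old} extends.

\begin{definition}
A position $j\in[m-1]$ is a \emph{drop} of $s_m$ if $s_m(j)>s_m(j+1)$. The \emph{reach} of a rule is the function $\kappa(m)=\max\{\min\{j,m-j\}: j\text{ is a drop of }s_m\}$.
\end{definition}

Plurality, veto and $(2,1,\dots,1,0)$ have reach $1$. Both $k$-approval and $k$-veto have reach at most $k$. Borda has reach $\lfloor m/2\rfloor$.

\begin{theorem}\label{thm:dich}
For every positional scoring rule, $\nw*$ is solvable in time $m^{2\kappa(m)}$ times a polynomial in the input size. In particular, it is in P if the reach is bounded. For every pure rule of unbounded reach, $\nw*$ is not in P unless $\FPT=\Wone$.
\end{theorem}

A reach that grows slowly gives a quasi-polynomial algorithm, so we cannot expect coNP-hardness for all rules of unbounded reach. It does hold when the reach grows polynomially.

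\begin{theorem}\label{thm:conp}
Consider a positional scoring rule, such as Borda, with $\kappa(m)\ge m^\delta$ for some $\delta>0$ and all large $m$. Then $\nw*$ is coNP-complete. Moreover, unless $\FPT=\Wone$, it is not solvable in time $f(d)$ times a polynomial in the input size, for any computable $f$.
\end{theorem}

The hardness claims hold even if all voters but one are certain. They rest on the following construction, which uses a single drop and does not depend on the values of the scores.

\begin{lemma}\label{lem:gadget}
Suppose we are given a box $X\subseteq\real^p$, a list of $h$ strict linear inequalities with rational coefficients, an integer $\tau\ge1$, and a drop $j$ of $s_m$ with
\[
j>\tau\qquad\text{and}\qquad m-j>h-\tau .
\]
In time polynomial in $m$ and the size of these data, we can construct an instance in dimension $p+3$, with $m$ candidates and all voters but one certain, in which $c$ is not a necessary winner if and only if some $x\in X$ satisfies at least $\tau$ of the inequalities.
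\end{lemma}
\begin{proof}
Add $j-1-\tau$ copies of the inequality $1>0$ and $m-j-1-(h-\tau)$ copies of $-1>0$. There are now $m-2$ inequalities, and the question is whether some $x\in X$ satisfies at least $j-1$ of them. Write them as $g_i(x)=\alpha_i\cdot x+\beta_i>0$, with integer coefficients. Let $B$ be an integer larger than all $|\beta_i|$ and all $|g_i(x)|$ for $x\in X$, and put $b=4mB$. The candidates, in $\real^p\times\real^3$, are
\[
c=(0,0,0,0),\qquad c'=(0,b,0,0),\qquad a_i=(\alpha_i,\beta_i,i,i^2-m^2)\quad(i\in[m-2]).
\]
Take $\eta\le1$ from Lemma~\ref{lem:tight} for $X$ and these inequalities. Choose an integer $T>0$ with $\norm e^2/(2T)<\eta$ for all candidates $e$. A voter at the point $Tw$ ranks the candidates by decreasing value of $w\cdot e-\norm e^2/(2T)$. In particular, it ranks $e$ above $e'$ whenever $w\cdot e\ge w\cdot e'+\eta$. We describe the voters by their vectors $w$.
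\begin{itemize}
\item Voter $v_1$ has $w=(x,1,0,0)$, with $x$ ranging over $X$. It always ranks $c'$ first. It ranks $a_i$ above $c$ if $g_i(x)\ge\eta$, and below $c$ if $g_i(x)\le0$, since $a_i\ne0$. By Lemma~\ref{lem:tight}, it can place $c$ after position $j$ if and only if some $x\in X$ satisfies at least $j-1$ inequalities.
\item Voter $v_2$ has $w=(0,-(2j-3),-2b,0)$. Here $w\cdot c=0$, and $w\cdot c'=-(2j-3)b<0$ as $j\ge2$. Also $w\cdot a_i$ is within $b/2$ of $-2bi$. So $c$ is first, and $a_i$ precedes $c'$ exactly when $i\le j-2$. Thus $c'$ is in position $j$.
\item For each $i\in[m-2]$ there is a pair of voters with $w=(0,\pm1,-4bi,2b)$. Here $w\cdot c'=\pm b$, and
\[
w\cdot a_l=\pm\beta_l+2b\bigl((l-i)^2-i^2-m^2\bigr)<-b .
\]
These two voters put $c$ and $c'$ in the first two positions, in opposite orders, and both put $a_i$ last.
\end{itemize}

No $a_i$ ever scores more than $c$. Indeed, it gains at most $s_m(1)-s_m(m)$ on $c$ from $v_1$, loses at least this amount in the $i$th pair, and is below $c$ for all remaining voters. The pairs give equal totals to $c$ and $c'$. Hence, if $v_1$ puts $c$ in position $r$, the score of $c'$ minus that of $c$ is
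\[
\bigl(s_m(1)-s_m(r)\bigr)+\bigl(s_m(j)-s_m(1)\bigr)=s_m(j)-s_m(r).
\]
As $j$ is a drop, this is positive exactly when $r>j$.
\end{proof}

Both proofs below reduce from \textsc{Independent Set}: given a graph $([\nu],E)$ and $k\in[\nu]$, are there $k$ pairwise nonadjacent vertices? This problem is NP-complete~\cite{GJ}, and it is $\Wone$-complete with parameter $k$~\cite{DF}.

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Write $\kappa=\kappa(m)$, and note that $2\kappa\le m$. Positions $\kappa+1,\dots,m-\kappa$ all have the same score. So the points given by a voter are determined by the ordered lists of its first $\kappa$ and last $\kappa$ candidates. There are at most $m^{2\kappa}$ choices of these lists. Each is a conjunction of pairwise comparisons, which we test by linear programming. This yields all margins, and Lemma~\ref{lem:margin} completes the algorithm.

Now consider a pure rule of unbounded reach. If $j$ is a drop of $s_m$, then $s_{m+1}$ has at least $j$ entries that are at least $s_m(j)$, and at least $m-j$ smaller entries. Hence $\kappa$ is nondecreasing, and the least $m_k$ with $\kappa(m_k)>k$ is a computable function of $k$. Given an instance of \textsc{Independent Set}, let
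\[
h_0=\nu+(k+1)(|E|+1),\qquad m=\max\{m_k,\,2h_0+2\},
\]
and find a drop $j$ of $s_m$ with $\min\{j,m-j\}>k$. We take $X=[0,1]^\nu$ and distinguish two cases.

\emph{Case $j\le m/2$.} For each vertex $v$, take the inequality $x_v>\sum_{u:\,uv\in E}x_u$. The inequalities of two adjacent vertices cannot both hold in $X$. The indicator vector of an independent set satisfies the inequalities of its members. So $k$ inequalities can be satisfied together exactly when there is an independent set of size $k$. Lemma~\ref{lem:gadget} applies with $h=\nu$ and $\tau=k$, since $j>k$ and $m-j>\nu$.

\emph{Case $j>m/2$.} Take the inequality $x_v<1/(8\nu)$ for each vertex $v$, and $k+1$ copies of each of
\[
\sum_v x_v>k-\frac18,\qquad\qquad x_u+x_v<\frac32\quad(uv\in E).
\]
The indicator vector of an independent set of size $k$ violates exactly $k$ of these $h_0$ inequalities. Conversely, suppose that $x\in X$ violates at most $k$. Then all copied inequalities hold, and $S=\{v:x_v\ge1/(8\nu)\}$ has at most $k$ elements. Since $\sum_{v\in S}x_v>k-1/4$, we get $|S|=k$ and $x_v>3/4$ for all $v\in S$. So $S$ is independent. Lemma~\ref{lem:gadget} applies with $h=h_0$ and $\tau=h_0-k$, since $j>h_0$ and $m-j>k$.

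In both cases the election is built in time polynomial in $m_k$ and $\nu$. A polynomial-time algorithm for $\nw*$ would therefore put \textsc{Independent Set} in $\FPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conp}]
Membership in coNP was noted after Lemma~\ref{lem:tight}. Both hardness claims follow from one polynomial-time reduction that produces dimension $k+3$.

Let $X=[1,\nu]^k$ and $\theta=1/(\nu+2)$. A \emph{test} consists of a linear form $L$ and a set $S$ of integers. A point $x$ \emph{passes} it if $|L(x)-\sigma|<\theta$ for some $\sigma\in S$. For each $i\in[k]$ we use the form $x_i$ with the set $[\nu]$. For each $i<i'$ we use the form $x_i+\nu x_{i'}$ with the set of all $u+\nu v$, where $u$ and $v$ are distinct nonadjacent vertices.

A vector listing $k$ independent vertices passes all tests. Conversely, if $x$ passes all tests, then each $x_i$ is within $\theta$ of a vertex $\bar x_i$. Each integer $\bar x_i+\nu\bar x_{i'}$ is then at distance less than $(\nu+2)\theta=1$ from its set, and so belongs to it. The map $(u,v)\mapsto u+\nu v$ is injective on $[\nu]^2$, so $\bar x_1,\dots,\bar x_k$ are distinct and independent.

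For each test $(L,S)$ and each $\sigma\in S$, take the inequalities $L(x)>\sigma-\theta$ and $L(x)<\sigma+\theta$. At least one of the two always holds. Both hold exactly when $|L(x)-\sigma|<\theta$, which happens for at most one $\sigma$ per test. Let $h$ be the number of inequalities, and let $\tau=h/2+k+\binom k2$. Then $x$ satisfies at least $\tau$ inequalities if and only if it passes all tests. By the assumption on the rule, we can choose $m$ polynomial in $\nu$ with $\kappa(m)>h+\tau$. Apply Lemma~\ref{lem:gadget} to a drop that attains $\kappa(m)$.
\end{proof}

\section{Partial Spatial Approval Voting}

Under approval voting, each voter $v_j$ also has a rational radius $\rho_j\ge0$. It gives one point to each candidate at distance at most $\rho_j$ from its position. Margins are defined as before, and Lemma~\ref{lem:margin} still holds. Imber et al.~\cite{IIBSK} handle $d\le2$ by listing all the approval sets of a voter. A convexity argument makes this listing unnecessary.

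\begin{theorem}\label{thm:av}
Under approval voting, all necessary winners can be found in time $2^d\,nm\cdot\mathrm{poly}(d,B,\log(nm))$, where $B$ is the maximum bit length of an input number. In particular, $\nw d$ is in P for every fixed $d$.
\end{theorem}
\begin{proof}
We compute the margin of $c'$ over $c\neq c'$ for a voter with box $P$ and radius $\rho$. It equals $-1$ exactly when $\max_{x\in P}\norm{x-c}\le\rho<\min_{x\in P}\norm{x-c'}$. The squares of both extrema can be computed one coordinate at a time. It remains to decide whether the margin is $1$, that is, whether some $x\in P$ has $\norm{x-c'}\le\rho<\norm{x-c}$.

Let $Y=\{x\in P:\norm{x-c'}<\norm{x-c}\}$, a box cut by an open halfspace. We claim that the margin is $1$ if and only if
\begin{enumerate}
\item[(i)] some $y\in Y$ has $\norm{y-c'}\le\rho$, and
\item[(ii)] some $y'\in Y$ has $\norm{y'-c}>\rho$.
\end{enumerate}
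Both conditions are clearly necessary. Suppose that they hold. If $\norm{y'-c'}\le\rho$, take $x=y'$. Otherwise, the segment from $y$ to $y'$ contains a point $x$ with $\norm{x-c'}=\rho$. As $Y$ is convex, $x\in Y$, and so $\norm{x-c}>\rho$.

If $Y$ is empty, which is easy to test, both conditions fail. Otherwise its closure is the polytope $\overline Y=\{x\in P:\norm{x-c'}\le\norm{x-c}\}$. By convexity of the norm, (ii) holds exactly when some vertex of $\overline Y$ is farther than $\rho$ from $c$. Each vertex of $\overline Y$ is a vertex of $P$ or a point where an edge of $P$ crosses the bisector of $c$ and $c'$. So there are at most $(d+1)2^d$ points to check.

For (i), compute the unique point $x^*\in\overline Y$ nearest to $c'$. This is a convex quadratic program with rational data, so it can be solved exactly in polynomial time~\cite{KTK}. Condition (i) holds exactly when $\norm{x^*-c'}<\rho$, or when $\norm{x^*-c'}=\rho$ and $x^*\in Y$.
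\end{proof}

The factor $2^d$ cannot be replaced by a polynomial unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:avhard}
Under approval voting, $\nw*$ is coNP-complete. Hardness holds already for one voter and two candidates.
\end{theorem}
\begin{proof}
In the previous proof, only condition (ii) takes more than polynomial time, and a vertex of $\overline Y$ certifies it. Lower bounds on margins thus have short certificates, so the problem is in coNP.

For hardness, we reduce from \textsc{Partition}~\cite{GJ}: can the positive integers $b_1,\dots,b_{d-1}$ be split into two parts of equal sum? Put $a_i=4b_i$ for $i<d$, $a_d=1$, $P=\prod_i[-a_i,a_i]$ and $A=\sum_ia_i^2$. Write $\sigma(x)=\sum_ix_i$. A partition exists exactly when some vertex of $P$ has $\sigma=-1$. Let $c=-\frac1{2d}(1,\dots,1)$ and $c'=2c$. Then
\[
\norm{x-c}^2=\norm x^2+\frac{\sigma(x)+1/4}{d},\qquad\norm{x-c'}^2=\norm x^2+\frac{2\sigma(x)+1}{d}.
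\]
The voter has box $P$ and a rational radius $\rho$ with $A-\frac1d\le\rho^2<A-\frac3{4d}$, found by binary search. Candidate $c$ fails to be a necessary winner exactly when some $x\in P$ has $\norm{x-c'}\le\rho<\norm{x-c}$.

A vertex with $\sigma=-1$ is such a point. Conversely, let $x$ be such a point, and let $\bar x$ be a vertex of $P$ nearest to it. From $\norm{x-c'}<\norm{x-c}$ we get $\sigma(x)<-3/4$. From $\norm{x-c}^2>A-1/d$ we get
\[
\sigma(x)+\tfrac54>d\,(A-\norm x^2)\ge\sum_i(a_i-|x_i|)\ge|\sigma(\bar x)-\sigma(x)| .
\]
Hence $|\sigma(x)+1|<1/4$ and $|\sigma(\bar x)-\sigma(x)|<1/2$. The integer $\sigma(\bar x)$ must therefore be $-1$.
\end{proof}

\section{Conclusions}

In fixed dimension $d$, the necessary winners of any positional scoring rule can be found with $O(nm^{d+1}\log m)$ operations. Under the CNF assumption, the exponent is optimal for Borda when $d\ge2$. In unbounded dimension, and assuming $\FPT\ne\Wone$, the tractable pure rules are exactly those of bounded reach. Approval voting is tractable in every fixed dimension and coNP-complete in general.

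Our lower bound does not cover $d=1$, where it is open whether Borda admits an algorithm that is truly subquadratic in $m$. The exact exponent is also open for other rules of large reach, such as $\lfloor m/2\rfloor$-approval. Finally, Theorem~\ref{thm:borda} uses three voters, so it does not determine the best joint dependence on $n$ and $m$.

\begin{thebibliography}{99}\small
\bibitem{ALPPW} J.~Alman, B.~Li, N.~Pant, K.~Pratt, and R.~Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.
\bibitem{Chen} L.~Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. \emph{Theory of Computing}, 16, 2020.
\bibitem{DF} R.~G. Downey and M.~R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theoretical Computer Science}, 141, 1995.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
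\bibitem{GKR} P.~Giannopoulos, C.~Knauer, and G.~Rote. The parameterized complexity of some geometric problems in unbounded dimension. In \emph{IWPEC}, 2009.
\bibitem{IIBSK} A.~Imber, J.~Israel, M.~Brill, H.~Shachnai, and B.~Kimelfeld. Spatial voting with incomplete voter information. In \emph{AAAI}, 2024. arXiv:2302.08929.
\bibitem{JN} K.~G. Jamieson and R.~D. Nowak. Active ranking using pairwise comparisons. In \emph{NIPS}, 2011.
\bibitem{JP} D.~S. Johnson and F.~P. Preparata. The densest hemisphere problem. \emph{Theoretical Computer Science}, 6, 1978.
\bibitem{Khachiyan} L.~G. Khachiyan. A polynomial algorithm in linear programming. \emph{Soviet Mathematics Doklady}, 20, 1979.
\bibitem{KL} K.~Konczak and J.~Lang. Voting procedures with incomplete preferences. In \emph{IJCAI Workshop on Advances in Preference Handling}, 2005.
\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. Polynomial solvability of convex quadratic programming. \emph{Soviet Mathematics Doklady}, 20, 1979.
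\bibitem{MIT} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
\bibitem{MOP} A.~Munteanu, S.~Omlor, and J.~M. Phillips. Hardness of high-dimensional linear classification. In \emph{SoCG}, 2026. arXiv:2603.19061.
\bibitem{Schuler} R.~Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. \emph{Journal of Algorithms}, 54, 2005.
\bibitem{SSW} H.~Shachnai, R.~Shavitt, and A.~Wiese. Finding possible winners in spatial voting with incomplete information. In \emph{IJCAI}, pages 4048--4056, 2025.
\bibitem{Williams} R.~Williams. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. In \emph{SODA}, 2018.
\bibitem{XC} L.~Xia and V.~Conitzer. Determining possible and necessary winners given partial orders. \emph{Journal of Artificial Intelligence Research}, 41, 2011.
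\end{thebibliography}

\end{document}
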